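\documentclass[final,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\br}{{\bf r}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\be}{{\bf e}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bb}{{\bf b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\vspace{.3cm}\noindent{\bf #1}}

\title{\LARGE {\bf Gibbs laws for mutual motion camouflage in teams}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the motion camouflage steering law, an agent turns in proportion to the transverse relative velocity of its target. We consider any number of constant-speed agents, in any dimension $d\ge2$, which apply this law to one another with reciprocal, bounded, possibly range-dependent gains. We show that the team preserves an explicit Gibbs measure, the same with or without isotropic steering noise. With noise, we determine for all such gains whether the team reaches equilibrium, regroups intermittently, or disperses. For constant positive gains on a connected graph, almost every noise-free motion is recurrent and fails to converge to camouflage, while the noisy team relaxes exponentially. For all-to-all gains of order $1/n$, the rate is bounded below independently of the number $n$ of agents. For proportional navigation saturated at short range, a noisy team has an equilibrium exactly when its gain graph fractionally packs more than $d/(d-1)$ spanning trees.
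\end{abstract}

\section{Introduction}

An animal that approaches another while keeping the line between them parallel to itself shows its target no change of bearing. This is one form of motion camouflage, a behavior reported in hoverflies \cite{sd} and dragonflies \cite{mcs}. The same geometry appears in the pursuit flights of bats \cite{ghkm}. Justh and Krishnaprasad \cite{jk} found a feedback law that produces it, {\it motion camouflage proportional guidance} (MCPG). They proved that at high gain it brings a single faster pursuer arbitrarily near to camouflage. They also observed that MCPG differs from the {\it pure proportional navigation guidance} (PPNG) of missiles by a factor of range. Their paper ends by asking how teams of vehicles could use motion camouflage, and whether the convergence behavior of such teams can be determined.

The single-pursuer analysis has since been extended to three dimensions \cite{rjk} and to random evaders \cite{gjk}. Mischiati and Krishnaprasad \cite{mk10,mk12} solved the case of two agents pursuing each other with matched gains, which they named mutual motion camouflage. That system is integrable. It has been used as a building block for swarming motions \cite{mis} and implemented on robots \cite{hd}. Its solution rests on conserved quantities special to a pair, and we know of no earlier theorem on the long-time behavior of three or more mutually interacting agents.

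Here we treat $n$ agents in $\mathbb{R}^d$, with arbitrary constant speeds, each of which adds up its responses to its neighbors. The gains $k_{ij}$ are bounded smooth functions of range, and are {\it reciprocal}: $k_{ij}=k_{ji}$. Our starting point is that what survives of the two-agent structure is an invariant measure. Its density is $e^{-U}$, where
\begin{equation}
\label{U}
U=(d-1)\sum_{i<j}\int_0^{|\br_i-\br_j|}k_{ij}(\rho)\,d\rho .
\end{equation}
The headings do not appear in $U$, although each agent's steering depends on the headings of its neighbors. We draw four conclusions.

\begin{itemize}
\item Without noise, if this measure is finite or grows sublinearly with the size of the team, then almost every motion keeps returning near its initial state, up to translation. It therefore does not converge to camouflage, however high the gain (Proposition 1).

\item With isotropic steering noise of any positive intensity, the team converges to the Gibbs law, or regroups only intermittently, or disperses. We give necessary and sufficient conditions for each case in terms of $U$ alone (Proposition 2).

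\item Under MCPG on any connected graph, the noisy team relaxes exponentially, and its largest excursions are fixed exactly by the minimum cut. For all-to-all gains of order $1/n$, the relaxation rate is bounded below uniformly in $n$, with no smallness condition on gain or noise (Proposition 3).

\item Under PPNG, saturated at short range, there are sharp transitions. The three noisy regimes are separated by a count over partitions of the team. Without noise, navigation constants above 1 on a bearing rigid graph suffice for almost-everywhere recurrence (Proposition 4).
\end{itemize}

Thus the range factor identified in \cite{jk} can decide whether a noisy team holds together at all.

Several ingredients come from elsewhere. Constant-speed particles steered down the gradient of a given potential are known to have a Gibbs law, in isokinetic thermostats \cite{dm} and in fiber lay-down models \cite{gkmw,bknrt}. The observation here is that the motion camouflage law, which is driven by relative velocities, splits into such a term and a volume-preserving rotation. Our relaxation estimate uses the hypocoercivity method of \cite{dms}, applied to a single fiber in \cite{dkms}. Rates uniform in $n$ are known for confined mean-field Langevin systems \cite{glwz}, and we borrow from that work the use of one-particle conditional inequalities. Our system has no confinement, and its potential is neither smooth nor uniformly convex. The capacity criterion for recurrence is classical for reversible elliptic diffusions \cite{gri}; our process is neither reversible nor elliptic. Finally, the partition count is a long-range counterpart of the collapse criterion for logarithmic gases in \cite{as}.

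\section{Team model}

\subsection{Steering law}

Let $n\ge2$ and $d\ge2$. Agent $i$ is a point with position $\br_i\in\mathbb{R}^d$, unit heading $\bx_i\in S^{d-1}$, and constant speed $\nu_i>0$. Define the range, the line of sight, and the transverse relative velocity by
\[
\rho_{ij}=|\br_j-\br_i|,\qquad \be_{ij}=\frac{\br_j-\br_i}{\rho_{ij}},\qquad
\bw_{ij}=\Pi_{ij}(\nu_j\bx_j-\nu_i\bx_i),
\]
where $\Pi_{ij}$ is the projection orthogonal to $\be_{ij}$. As in \cite{jk}, a pair is in a state of motion camouflage when $\bw_{ij}=0$. The team dynamics are
\begin{equation}
\label{law}
\dot\br_i=\nu_i\bx_i,\qquad
\dot\bx_i=\bb_i:=\sum_{j\ne i}k_{ij}(\rho_{ij})
\big[(\be_{ij}\cdot\bx_i)\bw_{ij}-(\bw_{ij}\cdot\bx_i)\be_{ij}\big].
\end{equation}
In the plane, agent $i$ turns at the rate $\sum_jk_{ij}\rho_{ij}\dot\lambda_{ij}$, where $\lambda_{ij}$ is the angle of the line of sight. A constant gain gives the MCPG law of \cite{jk} for $d=2$ and of \cite{rjk} for $d=3$, with curvature gain $k_{ij}/\nu_i$. The gain $N/\rho$ gives PPNG. Throughout the paper we assume:
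\begin{itemize}
\item[(A1)] $k_{ij}=k_{ji}$ is a smooth bounded real function on $(0,\infty)$.
\end{itemize}
Pairs that do not interact have $k_{ij}=0$. We put $\kappa=\max_i\sum_j\sup|k_{ij}|$ and $v=2\max_i\nu_i$, so that $|\dot\rho_{ij}|\le v$.

\subsection{State space and noise}

We factor out translations. Let $Q=\{\br:\sum_i\br_i=0\}$. We identify functions on $Q$ with translation-invariant functions of the positions, and write $\nabla=(\nabla_1,\dots,\nabla_n)$ for the position gradient. The state $z=(\br,\bx)$ lies in
\[
M=\{\br\in Q:\ \mbox{all }\rho_{ij}>0\}\times(S^{d-1})^n,
\]
which is connected because $d\ge2$. The size of the team is $\diam=\max\rho_{ij}$.

Steering noise is modeled by adding to each heading an independent spherical Brownian motion of diffusivity $D\ge0$. In the plane this is white noise added to each turning rate. The generator is
\[
L=X+D\Delta_x,
\]
where $X$ is the vector field (\ref{law}) and $\Delta_x$ is the Laplacian of $(S^{d-1})^n$. We write $P_tf(z)=\E_zf(z(t))$.

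\subsection{The invariant measure}

The function $U$ in (\ref{U}) is globally Lipschitz on $Q$. With $d\bx$ the uniform probability on headings, let
\[
dm=e^{-U}d\br\,d\bx,\qquad Z=m(M)\le\infty,\qquad
\Omega_R=\{\diam\le R\},\qquad V(R)=m(\Omega_R).
\]
Norms $\|\cdot\|$ and inner products are those of $L^2(m)$.

\head{Lemma 1} (Divergence identity): $\dv(e^{-U}X)=0$ on $M$.

\head{Proof}: The bracket in (\ref{law}) is unchanged if a multiple of $\be_{ij}$ is added to $\bw_{ij}$. We may therefore replace $\bw_{ij}$ by $\nu_j\bx_j-\nu_i\bx_i$, which gives
\begin{equation}
\label{split}
\bb_i=\sum_jk_{ij}\nu_i\big[\be_{ij}-(\be_{ij}\cdot\bx_i)\bx_i\big]
+\sum_jk_{ij}\nu_j\big(\bx_j\be_{ij}^T-\be_{ij}\bx_j^T\big)\bx_i .
\end{equation}
As a field in $\bx_i$, the second sum is an infinitesimal rotation, and has zero divergence. The bracket in the first sum is the spherical gradient of $\be_{ij}\cdot\bx_i$, and has divergence $-(d-1)\be_{ij}\cdot\bx_i$. Since $\dot\rho_{ij}=-\nu_i\be_{ij}\cdot\bx_i-\nu_j\be_{ji}\cdot\bx_j$, reciprocity yields
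\[
\dv X=-(d-1)\sum_{i\ne j}k_{ij}\nu_i\,\be_{ij}\cdot\bx_i
=(d-1)\sum_{i<j}k_{ij}\dot\rho_{ij}=XU.\qquad\Box
\]

\head{Remark}: Reciprocity is necessary for this. An invariant smooth density $e^{-U(\br)}$ must satisfy $\nabla_iU=-(d-1)\sum_jk_{ij}\be_{ij}$, and equality of mixed derivatives transverse to $\be_{ij}$ forces $k_{ij}=k_{ji}$. $\Box$

\vspace{.3cm}

By Lemma 1, the formal adjoint of $L$ is $L^*=-X+D\Delta_x$. Since $\bb_i$ is even in $\bx$, the reversal $\bx\mapsto-\bx$ conjugates $L$ to $L^*$. Let $P_t^*$ be the corresponding conjugate of $P_t$.

The field $X$ is discontinuous at collisions, so we also use a smoothed system. Fix a smooth nondecreasing function $\theta$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. The {\it $\epsilon$-system} has gains $k_{ij}(\rho)\theta(\rho/\epsilon)$. It is smooth on all of $Q\times(S^{d-1})^n$, its potential satisfies $|U^\epsilon-U|\le C\epsilon$, and it agrees with the original system as long as all ranges exceed $\epsilon$.

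\head{Lemma 2} (No collisions): If $D=0$, almost every initial state gives a collision-free solution for all $t\in\mathbb{R}$. If $D>0$, then from every initial state in $M$ there is almost surely no collision, the transition probabilities have smooth densities, and each nonempty open set is reached with positive probability. In both cases
\begin{equation}
\label{dual}
\int g\,P_tf\,dm=\int f\,P_t^*g\,dm\qquad(f,g\ge0).
\end{equation}
In particular, $m$ is invariant.

\head{Proof}: The $\epsilon$-system is smooth and its positions move at bounded speed. Its semigroups therefore preserve $C_c^\infty$, and differentiating $\ip{P_sf}{P^*_{t-s}g}$ in $s$ proves (\ref{dual}) for this system and its measure $m^\epsilon$.

Let $\epsilon\le v$. Suppose that a path starts in $\Omega_R$ and has some range at most $\epsilon$ before time $T$. Before time $T+1$ it then spends at least $\epsilon/v$ units of time in $\Omega_{R+v(T+1)}\cap\{\min\rho_{ij}\le2\epsilon\}$. That set has measure $O(\epsilon^d)$. By invariance of $m^\epsilon$, the probability of this event, integrated over initial states in $\Omega_R$, is $O(\epsilon^{d-1})$. Letting $\epsilon\to0$ excludes collisions from almost every initial state and proves (\ref{dual}). Reversal handles negative times when $D=0$.

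Now let $D>0$, and write $\Delta_x$ as a sum of squares of rotation fields. Modulo heading directions, their first and second brackets with $X$ include $\nu_i(A\bx_i)\cdot\nabla_i$ and $\nu_i(AA'\bx_i)\cdot\nabla_i$, with $A,A'$ skew. These span all position directions. So $L$, $L^*$ and their parabolic versions are hypoelliptic \cite{hor}, and the process killed at its first collision has smooth transition densities \cite{ik}. The Markov property at arbitrarily small times then excludes collisions from every initial state.

Finally, if the headings are controlled freely, an agent can realize any average velocity of norm less than $\nu_i$ by alternating rapidly between two headings. So the team can follow any collision-free path in $Q$ as closely as we wish, and finish with any headings. The support theorem \cite{sv} gives the assertion about open sets. $\Box$

\section{Teams without noise}

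\head{Definition}: A state is {\it recurrent} if its trajectory returns to each of its neighborhoods in $M$ at arbitrarily large times. $\Box$

\head{Proposition 1}: Assume (A1), $D=0$, and $V(R)=o(R)$ as $R\to\infty$. Then almost every state is recurrent. Consequently, for almost every initial state, $\diam(t)$ does not tend to infinity and no $\bw_{ij}(t)$ tends to zero.

\head{Proof}: Let $\Phi$ be the time-one map, which is invertible off a null set and preserves $m$. For an open set $A\subset\Omega_R$, let $W$ consist of the points of $A$ that never return to $A$ under $\Phi$. The sets $\Phi W,\dots,\Phi^TW$ are disjoint and lie in $\Omega_{R+vT}$. Hence $Tm(W)\le V(R+vT)=o(T)$, and $m(W)=0$. A last visit to $A$ would be a point of $W$, so almost every point of $A$ returns infinitely often. Apply this to a countable base of bounded open sets. The last assertion follows because $\bw_{ij}(0)\ne0$ almost everywhere. $\Box$

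\section{Teams with noise}

In this section $D>0$.

\head{Definition}: $U$ is {\it parabolic} if there are $\chi_l\in C_c^\infty(Q)$ with $\chi_l\to1$ pointwise and $\|\nabla\chi_l\|\to0$. $\Box$

\vspace{.3cm}

If $Z<\infty$, dilates of a fixed cutoff show that $U$ is parabolic.

\subsection{Bounds and estimates}

Let $\bar f(\br)$ be the average of $f$ over headings, and $\tilde f=f-\bar f$. The spectral gap of the sphere gives, at each $\br$,
\begin{equation}
\label{gap}
(d-1)\int\tilde f^{\,2}\,d\bx\le\int|\nabla_xf|^2\,d\bx .
\end{equation}

We can integrate by parts in spite of the collision set. Let $u$ and $\psi$ be smooth and bounded on $M$, with $X\psi$ and $\Delta_x\psi$ bounded, and with $\psi=0$ outside some $\Omega_R$. Suppose that $Lu$ is bounded, or that $Lu$ is bounded below and $\psi\ge0$. Then
\begin{equation}
\label{parts}
\ip{Lu}{\psi}=\ip{u}{L^*\psi}.
\end{equation}
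To see this, multiply $\psi$ by $\prod_{i<j}\theta(\rho_{ij}/\epsilon)$ and let $\epsilon\downarrow0$. The term in which $X$ falls on this factor is $O(\epsilon^{d-1})$.

The noise acts only on headings. The next lemma carries its effect over to positions. For a field $J=(J_1,\dots,J_n):Q\to(\mathbb{R}^d)^n$, put
\[
\psi_J=d\sum_i\frac{\bx_i\cdot J_i}{\nu_i},\qquad
\dv_UJ=\sum_i(\nabla_i\cdot J_i-\nabla_iU\cdot J_i).
\]

\head{Lemma 3} (Transfer inequality): Let $J$ be Lipschitz, compactly supported, and smooth away from collisions. Let $u$ be smooth on $M$, with $u$ and $Lu$ bounded. Then $\|\psi_J\|\le C\|J\|$ and
\begin{equation}
\label{transfer}
\big|\ip{Lu}{\psi_J}+\ip{\bar u}{\dv_UJ}\big|
\le C\|\tilde u\|\big(\|J\|+\|\nabla J\|\big).
\end{equation}
Here $|\nabla J|$ is the Hilbert--Schmidt norm, and $C$ depends only on $d$, $D$, an upper bound for $\kappa$, and positive upper and lower bounds for the speeds.

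\head{Proof}: We have $\bar\psi_J=0$, $\Delta_x\psi_J=-(d-1)\psi_J$, and $\int\psi_J^2\,d\bx=d\sum_i|J_i|^2/\nu_i^2$. Also
\[
X\psi_J=d\sum_{i,j}\frac{\nu_j}{\nu_i}\,\bx_i\cdot(\nabla_jJ_i)\bx_j
+d\sum_i\frac{J_i\cdot\bb_i}{\nu_i}.
\]
By (\ref{split}), $\bar\bb_i=\nu_i(1-1/d)\sum_jk_{ij}\be_{ij}=-\nu_i\nabla_iU/d$. So the heading average of $X\psi_J$ is $\dv_UJ$.

After this average is subtracted, two kinds of terms remain. For each $i$ there is a mean-zero function of $\bx_i$, bounded by $C(|\nabla_iJ_i|+\kappa|J_i|)$. For each pair $i<j$ there is a bilinear form in $\bx_i,\bx_j$, bounded by
$C(|\nabla_jJ_i|+|\nabla_iJ_j|+|k_{ij}||J_i|+|k_{ij}||J_j|)$.
All these terms are mutually orthogonal in $L^2(d\bx)$, and $\sum_jk_{ij}^2\le\kappa^2$. Hence $\|X\psi_J-\dv_UJ\|\le C(\|J\|+\|\nabla J\|)$. It remains to note that, by (\ref{parts}),
\[
\ip{Lu}{\psi_J}+\ip{\bar u}{\dv_UJ}
=-\ip{\tilde u}{X\psi_J-\dv_UJ+(d-1)D\psi_J}.\qquad\Box
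\]

\head{Lemma 4} (Limit law): For any initial state, let $g_t$ be the density of $z(t)$ with respect to $m$. Then $\int_A|g_t-1/Z|\,dm\to0$ whenever $m(A)<\infty$, with the convention $1/\infty=0$.

\head{Proof}: Let $f\in C_c^\infty(M)$ and $u(t)=P_tf$. The process $u(t-s,z(s))$ is a bounded martingale. We compute its variance by It\^o's formula and integrate against the invariant measure. For $t>1$ this gives
\[
2D\int_1^t\|\nabla_xu(s)\|^2ds=\|u(1)\|^2-\|u(t)\|^2\le\|f\|^2 .
\]
By hypoellipticity, uniformly bounded solutions of $\partial_tu=Lu$ are precompact in $C^\infty_{\rm loc}$. Any limit $u_\infty$ of translates $u(t_l+\cdot)$, $t_l\to\infty$, has $\nabla_xu_\infty=0$. It therefore satisfies $\partial_tu_\infty=\sum_i\nu_i\bx_i\cdot\nabla_iu_\infty$ for all headings, and must be constant. If $Z<\infty$, invariance identifies the constant as $Z^{-1}\int f\,dm$. If $Z=\infty$, it is zero because $\|u_\infty\|\le\|f\|$.

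Thus $P_tf\to Z^{-1}\int f\,dm$ pointwise and boundedly, and by reversal the same holds for $P_t^*f$. Now $g_{1+t}=P_t^*g_1$, and $P_t^*$ is a contraction of $L^1(m)$. Approximating $g_1$ in $L^1(m)$ by functions in $C_c^\infty(M)$ finishes the proof. $\Box$

\vspace{.3cm}

For a nonzero, nonnegative $c\in C_c^\infty(Q\times(S^{d-1})^n)$, define
\[
h(z)=\E_z\exp\Big(-\int_0^\infty c(z(t))\,dt\Big)\in[0,1].
\]
The Markov property gives
\begin{equation}
\label{heq}
P_th-h=\int_0^tP_s(ch)\,ds .
\end{equation}
So $h$ is a uniform limit of the continuous functions $P_th$ as $t\downarrow0$, and it solves $Lh=ch$ in distributions. By hypoellipticity it is smooth on $M$.

\head{Lemma 5} (Return): If $U$ is parabolic, then from every initial state the team almost surely spends infinite time in each nonempty open subset of $M$.

\head{Proof}: It suffices to show that $h=0$ for every $c$. We have $L(h^2)=2ch^2+2D|\nabla_xh|^2\ge0$. Apply (\ref{parts}) with $\psi=\chi^2$, where $\chi\in C_c^\infty(Q)$. Since $X\chi$ has heading average zero,
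\[
\int\chi^2\big(ch^2+D|\nabla_xh|^2\big)dm
=-\int\big(h^2-(\bar h)^2\big)\chi\,X\chi\,dm
\le2\|\chi\tilde h\|\,\|X\chi\| .
\]
By (\ref{gap}), the right side is at most $C\|\chi\nabla_xh\|\,\|\nabla\chi\|$. The left side is therefore at most $C\|\nabla\chi\|^2$. Taking $\chi=\chi_l$ and using Fatou's lemma gives $ch=0$ and $\nabla_xh=0$. Then $Xh=0$, so $h$ is constant, and the constant is zero. $\Box$

\head{Lemma 6} (Escape): If $U$ is not parabolic, then $\diam(t)\to\infty$ almost surely, from every initial state.

\head{Proof}: Let $c$ depend on $\br$ only. We first show that $h\not\equiv0$. Suppose otherwise, and for $0<\alpha\le1$ put
\[
u(z)=u_\alpha(z)=\E_z\int_0^\infty c(z(t))
\exp\Big(-\alpha t-\int_0^tc(z(s))\,ds\Big)dt .
\]
Then $0\le u\le1$, and $u\uparrow1-h=1$ as $\alpha\downarrow0$. The resolvent identity $u=\int_0^\infty e^{-\alpha t}P_t[c(1-u)]\,dt$ shows, as for $h$, that $u$ is smooth. It also gives
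\[
Lu=\alpha u-c(1-u),\qquad
\alpha\int u\,dm=\int c(1-u)\,dm=:a_\alpha\longrightarrow0 .
\]
In particular $u\in L^2(m)$ and $\|Lu\|^2\le Ca_\alpha$. Next apply (\ref{parts}) to
\[
L(u^2)=2\alpha u^2-2cu(1-u)+2D|\nabla_xu|^2,
\]
with position cutoffs that increase to 1 and have uniformly vanishing gradients. This gives $D\|\nabla_xu\|^2\le a_\alpha$. By (\ref{gap}) and Lemma 3,
\begin{equation}
\label{weak}
|\ip{\bar u}{\dv_UJ}|\le C\sqrt{a_\alpha}\,\big(\|J\|+\|\nabla J\|\big).
\end{equation}

Let $\zeta$ be a smooth, even, compactly supported probability density on $Q$, and set $\chi_\alpha=\zeta*\bar u$. Given $Y\in C_c^\infty(Q;Q)$, take $J=e^U\,\zeta*(e^{-U}Y)$. Then $\ip{\nabla\chi_\alpha}{Y}=-\ip{\bar u}{\dv_UJ}$. Because $U$ is Lipschitz, $e^{-U}$ varies by a bounded factor on each translate of the support of $\zeta$. Hence $\|J\|+\|\nabla J\|\le C\|Y\|$, and $\chi_\alpha\in L^2(m)$. From (\ref{weak}) we get $\|\nabla\chi_\alpha\|\le C\sqrt{a_\alpha}$, while $\chi_\alpha\to1$ pointwise. Multiplying by sufficiently wide cutoffs shows that $U$ is parabolic, a contradiction.

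So $h>0$ on a nonempty open set. Since $h\ge e^{-t\max c}P_th$, Lemma 2 gives $h>0$ everywhere. By (\ref{heq}), $\int_0^\infty P_s(ch)\,ds\le1$, and so (\ref{dual}) gives
\[
\int ch\,\Big(\int_0^\infty P_s^*1_{\Omega_R}\,ds\Big)dm\le V(R)<\infty .
\]
The inner integral is thus finite almost everywhere on $\{c>0\}$, and hence almost everywhere on $M$, since $c$ was arbitrary. By reversal, the same is true with $P_s$ in place of $P_s^*$. The time spent in each $\Omega_R$ is therefore almost surely finite from almost every initial state. Since $z(1)$ has a density, this holds from every initial state. As $\diam(t)$ is Lipschitz in $t$, it tends to infinity. $\Box$

\subsection{Statement of result}

\head{Definition}: The team is called cohesive, intermittent, or dispersing if the corresponding property holds from every initial state in $M$.
\begin{itemize}
\item {\it Cohesive}: the law of $z(t)$ converges in total variation to a fixed probability measure.
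\item {\it Intermittent}: $z(t)$ almost surely visits each nonempty open set at arbitrarily large times, but $\Pr\{\diam(t)\le R\}\to0$ for every $R$.
\item {\it Dispersing}: $\diam(t)\to\infty$ almost surely. $\Box$
\end{itemize}

\head{Proposition 2}: Assume (A1) and $D>0$. Then the team is
\begin{itemize}
\item[(a)] cohesive if and only if $Z<\infty$;
\item[(b)] intermittent if and only if $Z=\infty$ and $U$ is parabolic;
\item[(c)] dispersing if and only if $U$ is not parabolic.
\end{itemize}
In case (a) the limit is $m/Z$, and the time average of each bounded observable converges almost surely to its mean under $m/Z$. Neither the regime nor the limit depends on $D$ or on the speeds.

\head{Proof}: Lemmas 4, 5 and 6 give sufficiency in each case. The three conditions are exhaustive and the three behaviors exclude one another, which gives necessity. In case (a) the stationary process is mixing, so Birkhoff's theorem gives the time averages from almost every initial state. The existence of a density for $z(1)$ extends this to every initial state. $\Box$

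\head{Remark}: Under $m/Z$ the headings are uniform, independent of one another, and independent of the positions. So no choice of gains aligns a cohesive team. The cost function of \cite{jk} for a pair is $\Gamma_{ij}=\dot\rho_{ij}/|\dot\br_j-\dot\br_i|$, and in equilibrium it is distributed as one coordinate of a uniform unit vector. For $d=3$ and $0<\epsilon<2$, the long-run fraction of time with $\Gamma_{ij}\le-1+\epsilon$ is therefore exactly $\epsilon/2$. Raising the gain, which drives a lone pursuer toward camouflage, has no effect on this fraction. $\Box$

\section{Constant gains}

We now specialize to MCPG:
\begin{itemize}
\item[(A2)] the $k_{ij}=k_{ji}\ge0$ are constants, and the graph of positive gains is connected.
\end{itemize}
Let $\sigma>0$ be the minimum cut, that is, the least value of $\sum_{i\in I,\,j\notin I}k_{ij}$ over nonempty proper subsets $I$.

\subsection{Bounds and estimates}

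Project the agents onto a line through a farthest pair. Each point between the two extreme projections defines a cut, and integrating over these points gives $U\ge(d-1)\sigma\diam$. Hence $Z<\infty$, and in this section we normalize $m$ to a probability.

The function $U$ is convex and homogeneous of degree one on a space of dimension $d(n-1)$. In polar coordinates we see that, under $m$, it has the Gamma distribution with shape $d(n-1)$ and scale 1. This gives the upper bound in
\begin{equation}
\label{tail}
m\{\diam>R\}=\exp\big(-(d-1)\sigma R+o(R)\big).
\end{equation}
For the lower bound, confine the two sides of a minimum cut to unit balls whose centers are $R+3$ apart. These configurations have volume bounded below, and $U\le(d-1)\sigma R+C$ on them.

The {\it Poincar\'e constant} $C_P$ of a probability measure is the least constant such that ${\rm Var}\,f\le C_P\,\E|\nabla f|^2$ for all smooth $f$. We use two theorems about log-concave probability measures on Euclidean space. In both, the constant $C$ is universal.
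\begin{itemize}
\item[(P1)] $C_P\le C\,\E|\by|^2$, where $\by$ has the given law \cite{kls,bob}.
\item[(P2)] $C_P\le C\sup\{{\rm Var}\,f:\ f\mbox{ is 1-Lipschitz}\}$ \cite{mil}.
\end{itemize}
By (P1), the position law $e^{-U}d\br/Z$ has finite $C_P$.

Given weights $\beta_i>0$, write $\beta\nabla\phi=(\beta_i\nabla_i\phi)_i$ and $\cA\phi=-\dv_U(\beta\nabla\phi)$. Integration by parts gives Bochner's identity
\begin{equation}
\label{bochner}
\|\cA\phi\|^2=\int\Big(\sum_{i,j}\beta_i\beta_j|\nabla_i\nabla_j\phi|^2
+\nabla^2U(\beta\nabla\phi,\beta\nabla\phi)\Big)dm,\qquad\phi\in C_c^\infty(Q).
\end{equation}
This is valid across collisions, because $\nabla U$ is bounded and lies in $W^{1,1}_{\rm loc}$ when $d\ge2$.

The functions $\cA\phi$ are dense among the mean-zero square-integrable functions of $\br$. Indeed, suppose that $g$ is orthogonal to all of them. Since $\nabla U$ is bounded, elliptic regularity puts $ge^{-U}$, and hence $g$, in $H^1_{\rm loc}$. Testing the equation $\cA g=0$ against $\chi^2g$ gives $\|\chi\nabla g\|\le C\|g\nabla\chi\|$, so $g$ is constant. Both facts hold equally for the smooth convex potentials $U^\epsilon$.

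\head{Lemma 7} (Relaxation): Assume (A2) and $D>0$. There is $\gamma>0$ such that
\begin{equation}
\label{decay}
\|P_tf\|\le2e^{-\gamma t}\|f\|\qquad\mbox{for all }f\in L^2(m)\mbox{ with }\textstyle\int f\,dm=0 .
\end{equation}
The rate depends only on the quantities listed in Lemma 3 and on an upper bound for $C_P$.

\head{Proof}: It suffices to treat the $\epsilon$-system, with a rate independent of small $\epsilon$, and pass to the limit by Lemma 2. Since $U^\epsilon\to U$ uniformly, its Poincar\'e constant is at most $2C_P$ for small $\epsilon$. We drop the superscript. We may take $f$ to be a constant plus a smooth compactly supported function; this class is dense and preserved by $P_t$.

Choose $\beta_i=\nu_i^2/d$ and $J=\beta\nabla\phi$, so that $\psi_J=X\phi$ and $\dv_UJ=-\cA\phi$. We have
\[
\|X\phi\|^2=\ip{\phi}{\cA\phi}\le\sqrt{C_P}\,\|\nabla\phi\|\,\|\cA\phi\|,
\qquad\|\nabla\phi\|\le C\|X\phi\| .
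\]
Together with (\ref{bochner}) and convexity, this gives
$\|X\phi\|+\|J\|+\|\nabla J\|\le C\|\cA\phi\|$.
The rule $Bf=X\phi$ when $\bar f=\cA\phi$ therefore extends to a bounded operator on mean-zero functions, with $\|Bf\|\le C\|\bar f\|$ and $\overline{Bf}=0$. Letting $\cA\phi\to\bar f$ in (\ref{transfer}) gives
\[
\ip{Lf}{Bf}\ge\|\bar f\|^2-C\|\tilde f\|\,\|\bar f\| .
\]
If instead $\cA\phi\to\overline{Lf}$, then the variance of $\phi$ stays bounded, and
\[
\|X\phi\|^2=\ip{\phi}{Lf}+o(1)=-\ip{X\phi}{\tilde f}+o(1).
\]
Thus $\|BLf\|\le\|\tilde f\|$, and $|\ip{f}{BLf}|\le\|\tilde f\|^2$.

Following \cite{dms}, set $H(f)=\|f\|^2-\eta\ip{f}{Bf}$. Along $\partial_tf=Lf$, these bounds and (\ref{gap}) give
\[
\dot H\le-2(d-1)D\|\tilde f\|^2-\eta\|\bar f\|^2
+C\eta\|\tilde f\|\,\|\bar f\|+\eta\|\tilde f\|^2 .
\]
Choose $\eta$ so small that $\dot H\le-\frac\eta2\|f\|^2$ and $\frac12\|f\|^2\le H\le\frac32\|f\|^2$. Then (\ref{decay}) holds with $\gamma=\eta/6$. $\Box$

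\head{Lemma 8} (Uniformity in team size): Suppose that $\mu_0/n\le k_{ij}\le\mu_1/n$ for all $i\ne j$, where the gains are constant and $\mu_0>0$. Then $C_P$ is bounded in terms of $d$, $\mu_0$ and $\mu_1$ alone.

\head{Proof}: Rescale lengths so that $U=\sum_{i<j}a_{ij}\rho_{ij}$ with $1/n\le a_{ij}\le\Lambda/n$, where $\Lambda=\mu_1/\mu_0$. Constants below depend only on $d$ and $\Lambda$. Take $\beta_i=1$ and $\phi\in C_c^\infty(Q)$, and write $F_i=\nabla_i\phi$, so that $\sum_iF_i=0$. By (\ref{bochner}),
\begin{equation}
\label{boch2}
\|\cA\phi\|^2\ge\E\Big[\sum_{i,j}|\nabla_iF_j|^2
+\frac1n\sum_{i<j}\frac{|\Pi_{ij}(F_i-F_j)|^2}{\rho_{ij}}\Big].
\end{equation}
The second sum sees only the components transverse to each line of sight. We recover the rest by letting one agent move.

Fix $i\ne j$, and condition on all $\br_l-\br_j$ with $l\ne i$. The vector $\by=\br_i-\br_j$ then has density proportional to $e^{-\Psi}$, where
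\[
\Psi(\by)=\sum_{l\ne i}a_{il}\,|\by-(\br_l-\br_j)| .
\]
Write $\E'$ for the conditional expectation, and put $s=1+n^{-1}\sum_{l\ne i}\rho_{jl}$. The function $\Psi$ is convex and $\Lambda$-Lipschitz, and $\Psi(\by)-\Psi(0)\ge|\by|/2-2\Lambda s$. It follows that the conditional density is at most $C$, and that $\E'|\by|^2\le Cs^2$. By (P1), the conditional Poincar\'e constant is at most $Cs^2$.

Let ${\bf a}$ be a unit vector. With conditional probability at least $3/4$ we have $|\by|\le Cs$. The part of this ball within distance $c_0/s$ of the line $\mathbb{R}{\bf a}$ has probability at most $Cs(c_0/s)^{d-1}$, which is at most $1/4$ for a small constant $c_0$. On the remainder,
$|\Pi_{ij}{\bf a}|={\rm dist}(\by,\mathbb{R}{\bf a})/|\by|\ge1/(Cs^2)$.
So for every vector ${\bf a}$,
\[
|{\bf a}|^2\le Cs^5\,\E'\frac{|\Pi_{ij}{\bf a}|^2}{1+|\by|}.
\]
Apply this to ${\bf a}=\E'G$, where $G=F_i-F_j$, and bound $\E'|G-{\bf a}|^2$ by the conditional Poincar\'e inequality. The result is
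\[
\E'|G|^2\le Cs^7\,\E'\Big[|\nabla_iG|^2+\frac{|\Pi_{ij}G|^2}{\rho_{ij}}\Big].
\]

Note that $s\le s_j:=1+n^{-1}\sum_l\rho_{jl}$. Divide by $ns^7$, take expectations, and sum over $i\ne j$. By (\ref{boch2}),
\[
\E\Big[\frac1n\sum_js_j^{-7}\sum_i|F_i-F_j|^2\Big]\le C\|\cA\phi\|^2 .
\]
Here $\sum_i|F_i-F_j|^2\ge|\nabla\phi|^2$, and the average of the $s_j$ is at most $S=1+2U/n$. Jensen's inequality gives $\E[S^{-7}|\nabla\phi|^2]\le C\|\cA\phi\|^2$. The Gamma law of $U$ gives $\E S^7\le C$. Hence, for every 1-Lipschitz $f$ on $Q$,
\[
\ip{f}{\cA\phi}=\E[\nabla f\cdot\nabla\phi]
\le(\E S^7)^{1/2}\big(\E[S^{-7}|\nabla\phi|^2]\big)^{1/2}\le C\|\cA\phi\| .
\]
By density, ${\rm Var}\,f\le C$, and (P2) completes the proof. $\Box$

\subsection{Statement of result}

\head{Proposition 3}: Assume (A2).
\begin{itemize}
\item[(a)] If $D=0$, then almost every state is recurrent, has no $\bw_{ij}(t)$ tending to zero, and satisfies
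\begin{equation}
\label{loglaw}
\limsup_{t\to\infty}\frac{\diam(t)}{\log t}\le\frac1{(d-1)\sigma}.
\end{equation}
\item[(b)] If $D>0$, then the team is cohesive, with equilibrium density proportional to
$\exp\big(-(d-1)\sum_{i<j}k_{ij}\rho_{ij}\big)$.
The exponential bound (\ref{decay}) holds. From every initial state, (\ref{loglaw}) holds almost surely with equality.
\item[(c)] If $D>0$ and $0<\mu_0/n\le k_{ij}\le\mu_1/n$ for all pairs, then $\gamma$ can be chosen to depend only on $d$, $D$, $\mu_0$, $\mu_1$, and positive upper and lower bounds for the speeds. In particular it does not depend on $n$.
\end{itemize}

\head{Proof}: Since $Z<\infty$, Propositions 1 and 2 apply. Lemmas 7 and 8 give (\ref{decay}) and part (c), where $\kappa\le\mu_1$.

For (\ref{loglaw}), start the team with law $m$. Given $a>0$, let $A_l$ be the event that $\diam(l)>a\log l$, for integers $l\ge2$. By (\ref{tail}), its probability is $p_l=l^{-(d-1)\sigma a+o(1)}$. If $(d-1)\sigma a>1$, only finitely many $A_l$ occur. Since $\diam(t)$ is Lipschitz, this proves the upper bound.

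If $(d-1)\sigma a<1$ and $D>0$, then $\sum p_l=\infty$. By (\ref{decay}), the covariance of $1_{A_l}$ and $1_{A_{l'}}$ is at most $2e^{-\gamma|l-l'|}\sqrt{p_lp_{l'}}$. The variance of $\sum_{l\le T}1_{A_l}$ is thus at most a constant times its mean. By Chebyshev's inequality, infinitely many $A_l$ occur almost surely. The density of $z(1)$ again extends the conclusion to every initial state. $\Box$

\head{Remark}: The Gamma law gives an exact design rule. If all gains equal $\mu/n$, the equilibrium mean distance between two agents is $2d/((d-1)\mu)$. This is $4/\mu$ in the plane and $3/\mu$ in space, for every team size, noise level and set of speeds. $\Box$

\section{Connections to missile guidance}

Under PPNG \cite{shn}, an agent turns at $N$ times the rotation rate of the line of sight, and needs no range measurement. The gain $N/\rho$ calls for unbounded turning rates at short range, so we saturate it there. The manner of saturation does not matter. In addition to (A1), we assume only:
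\begin{itemize}
\item[(A3)] $\int_0^\rho k_{ij}=N_{ij}\log(1+\rho)+O(1)$ on $(0,\infty)$, with constants $N_{ij}\ge0$.
\end{itemize}
This covers every bounded smooth gain equal to $N_{ij}/\rho$ beyond some range.

For a partition $\pi$ of the team into $|\pi|$ blocks, let $N(\pi)$ be the sum of $N_{ij}$ over unordered pairs in different blocks. Define
\begin{equation}
\label{delta}
\delta(\pi)=d(|\pi|-1)-(d-1)N(\pi),\qquad
\delta=\max_{|\pi|\ge2}\delta(\pi).
\end{equation}
Let $\ell\ge1$ be the greatest number of partitions in a chain of maximizers in (\ref{delta}), each strictly finer than the next.

\subsection{Bounds and estimates}

\head{Lemma 9}: Assume (A1) and (A3). Then $Z<\infty$ if and only if $\delta<0$. If $\delta<1$, then $V(R)=o(R)$. The potential fails to be parabolic if and only if $\delta>2$, or $\delta=2$ and $\ell\ge3$.

\head{Proof}: By (A3), $e^{-U}$ is comparable to $\prod_{i<j}(1+\rho_{ij})^{-(d-1)N_{ij}}$.

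{\it Upper bounds.} Given a configuration, let $\pi_1$ be the partition into singletons. Obtain $\pi_{a+1}$ from $\pi_a$ by merging the blocks of a closest pair of agents that $\pi_a$ separates. Call the distance of this pair $l_a$. Then $l_1\le\dots\le l_{n-1}\le\diam$, and $\delta(\pi_n)=0$. The chosen pairs form a spanning tree, whose edge vectors are linear coordinates on $Q$. The pairs first united at step $a$ have range at least $l_a$, and total weight $N(\pi_a)-N(\pi_{a+1})$.

Fix the ordered tree, for which there are finitely many choices. Fix also integers $p_a$ with $2^{p_a}\le1+l_a<2^{p_a+1}$. Put $p_0=0$ and $q_a=p_a-p_{a-1}\ge0$. The corresponding configurations have measure at most
\[
C\prod_{a=1}^{n-1}2^{p_a[\delta(\pi_a)-\delta(\pi_{a+1})]}
=C\prod_{a=1}^{n-1}2^{q_a\delta(\pi_a)} .
\]
We sum over $\sum_aq_a\le\log_2(1+R)$. At most $\ell$ of the partitions $\pi_1,\dots,\pi_{n-1}$ attain $\delta$. So for large $R$,
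\[
V(R)\le
\begin{cases}
C, & \delta<0,\\
C(\log R)^{n-1}, & \delta=0,\\
CR^\delta(\log R)^{\ell-1}, & \delta>0 .
\end{cases}
\]
This gives $Z<\infty$ for $\delta<0$, and $V(R)=o(R)$ for $\delta<1$.

If $\delta<2$, or if $\delta=2$ and $\ell\le2$, then $V(R)\le CR^2\log R$. Take $\chi_T=1-\theta\big(T^{-1}\log\log(3+|\br|^2)\big)$. Summing over dyadic shells gives
\[
\|\nabla\chi_T\|^2\le C\sum_{1\le p\le Ce^T}\frac{4^p\,p}{(T\,2^p\,p)^2}\le\frac CT .
\]
Hence $U$ is parabolic in these cases.

{\it Lower bounds.} Take a chain of maximizers $\pi^1,\dots,\pi^b$, finest first, and let $\pi^{b+1}$ be the partition with one block. Represent each block by its least index. Let $\xi$ list the positions of the remaining agents relative to their $\pi^1$-representatives. For $1\le a\le b$, let $\by_a$ list the positions of the $\pi^a$-representatives relative to their $\pi^{a+1}$-representatives, omitting those that are identically zero. Then $(\xi,\by_1,\dots,\by_b)$ are linear coordinates on $Q$, and $\by_a$ has dimension $d(|\pi^a|-|\pi^{a+1}|)$.

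Write $\by_a=s_a\omega_a$ with $|\omega_a|=1$, and restrict to $|\xi|\le1\le s_1\le\dots\le s_b$. Pairs within a block of $\pi^1$ have bounded range, and pairs within a block of $\pi^{a+1}$ have range at most $Cs_a$. Since every $\delta(\pi^a)$ with $a\le b$ equals $\delta$,
\begin{equation}
\label{lower}
e^{-U}d\br\ge\frac1C\,\frac{ds_1}{s_1}\cdots\frac{ds_{b-1}}{s_{b-1}}\;
s_b^{\delta-1}ds_b\;d\omega\,d\xi .
\end{equation}
With $b=1$, this shows that $Z=\infty$ when $\delta\ge0$.

If $\delta>2$, take $b=1$, $s_1=s$, and $W(s)=s^{\delta-1}$. If $\delta=2$ and $\ell\ge3$, take $b=3$, $(s_1,s_2,s_3)=(s^{\tau_1},s^{\tau_2},s)$ with $0<\tau_1<\tau_2<1$, and $W(s)=s\log^2s$. In both cases, the right side of (\ref{lower}) is $W(s)\,ds$ times a nonzero finite measure on the other parameters. With those parameters fixed, $s\mapsto\br(s)$ is a curve of uniformly bounded speed that tends to infinity. Moreover $\int_2^\infty ds/W(s)<\infty$. For $\chi\in C_c^\infty(Q)$, the Cauchy--Schwarz inequality gives
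\[
\chi(\br(2))^2\le C\int_2^\infty|\nabla\chi(\br(s))|^2\,W(s)\,ds .
\]
Integrated over the other parameters, the right side is at most $C\|\nabla\chi\|^2$. By Fatou's lemma, $\chi_l\to1$ is then incompatible with $\|\nabla\chi_l\|\to0$. $\Box$

\subsection{Statement of result}

\head{Definition} (cf.\ \cite{whi}): A graph on the agents is {\it bearing rigid} in $\mathbb{R}^d$ if there is a collision-free configuration with the following property. The only assignments of velocities, of arbitrary magnitudes, that have zero transverse relative velocity on every edge are combinations of translations and the dilation. $\Box$

\head{Proposition 4}: Assume (A1) and (A3).
\begin{itemize}
\item[(a)] Let $D>0$. The team is cohesive if and only if $\delta<0$, that is,
\begin{equation}
\label{strength}
\min_{|\pi|\ge2}\frac{N(\pi)}{|\pi|-1}>\frac d{d-1}.
\end{equation}
It is dispersing if and only if $\delta>2$, or $\delta=2$ and $\ell\ge3$. In all other cases it is intermittent.
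\item[(b)] Let $D=0$. If $\delta<1$, then almost every state is recurrent. This holds in particular if $N_{ij}>1$ on every edge of a bearing rigid graph.
\end{itemize}

\head{Proof}: Lemma 9 with Propositions 1 and 2 gives everything except the last sentence. Suppose that $\pi$, with $|\pi|\ge2$, separates $e$ edges of a bearing rigid graph. The velocity assignments that are constant on blocks form a space of dimension $d|\pi|$. Each separated edge imposes $d-1$ linear conditions on them, and the other edges impose none. Rigidity forces $d|\pi|-(d-1)e\le d+1$. In particular $e\ge1$, so that $N(\pi)>e$. Hence $\delta(\pi)<d(|\pi|-1)-(d-1)e\le1$. $\Box$

\head{Remark}: By the theorem of Tutte and Nash-Williams \cite{tut,nw}, the left side of (\ref{strength}) is the largest total weight of spanning trees that can be packed fractionally under the capacities $N_{ij}$. A noisy PPNG team therefore needs more than two spanning trees in the plane, and more than $3/2$ in space. Under MCPG, a single spanning tree with arbitrarily small gains is enough. $\Box$

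\head{Remark}: Let all $N_{ij}=N$ and $D>0$. Each block of a nontrivial partition has at least $n-1$ outgoing pairs, so $N(\pi)\ge N|\pi|(n-1)/2\ge nN(|\pi|-1)/2$, with equality for singletons. The team is thus cohesive exactly when $nN>2d/(d-1)$. Otherwise $\delta=(n-1)\big(d-(d-1)nN/2\big)$, with $\ell=1$ if $\delta>0$. A planar team is cohesive for $nN>4$, dispersing for $nN<4-4/(n-1)$, and intermittent in the closed interval between. $\Box$

\head{Remark}: For $n=2$, the condition $\delta<1$ in (b) reads $N>1$, and it is also necessary. Both headings undergo the same rotation, so the relative speed and $\rho|\bw|\exp(-\int_0^\rho k)$ are constant (cf.\ \cite{mk12}). If $N\le1$, a receding pair with sufficiently small $|\bw|$ keeps $|\bw|$ small and separates forever. $\Box$

\section{Directions for further work}

Under (A1), the classification of noisy teams is complete, but the noise-free theory is not. For $n\ge3$ we have shown only that $\delta<1$ is sufficient for recurrence. We also do not know when a noise-free MCPG team is ergodic, so that a single trajectory samples the Gibbs law without the help of noise.

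Nonreciprocal gains, sensorimotor delay, and an independently moving target all lie outside Lemma 1. For constant gains, the spectral gap of Lemma 7 offers a starting point for treating them as perturbations. The results also constrain design. An MCPG team on a connected graph that is meant to converge to camouflage, from a set of initial states of positive measure, must break reciprocity or add a different steering term. It would be useful to know which nonreciprocal networks achieve this.

\end{document}
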